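# ONLINE CLUSTERING OF BANDITS WITHOUT FEATURES: A UNIVERSAL REDUCTION AND ITS LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for online clustering of bandits are usually built for one reward model, and most rely on a gap between clusters. We ask how much $N$ unlabeled users in at most $C$ clusters can help one another in an arbitrary bandit problem with bounded mean rewards. We assume a fixed action set, IID user arrivals, independent sub-Gaussian noise, and a known $C$. Our reduction, `CHORUS`, takes any single-user algorithm with a known regret bound $\mathsf B(t)$ that grows at a rate between $\sqrt t$ and $t$. Over $T$ rounds it attains regret $(C\log(2NT))^{O(1)}\big(\sqrt{NT}+M\,\mathsf B(T/M)\big)$, where $M=N^{1-\gamma}$ and $\gamma=\Omega(1/\log C)$. It needs no features, cluster gap, cluster balance, or lower bound on the arrival probabilities. The order $1/\log C$ is the best possible in the worst case over reward classes, and generalized linear classes already force it. For symmetric convex classes, which include linear, kernel, and Lipschitz bandits, $\gamma$ can be taken to be an absolute constant. Our constants are large, so the results concern exponents and not practical population sizes.

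## 1 INTRODUCTION

Online clustering of bandits (Gentile et al., 2014) tries to learn each type of user once. Suppose that one user can be served with regret $\Gamma\sqrt t$ over $t$ rounds. Serving $N$ users separately costs about $\Gamma\sqrt{NT}$ over $T$ rounds. If the users fall into $C$ known clusters, the cost is about $\Gamma\sqrt{CT}$. The subject is concerned with how much of this saving survives when the clusters are hidden.

The standard approach estimates a preference vector for every user and pools the users whose estimates agree. Anonymous (2027) removed its feature-diversity assumption by passing to *observable clusters*, whose members have equal expected rewards on all available actions. For linear rewards in dimension $d$ and any $p\in(1/2,1)$, their algorithm `TRIBE` has regret

$$\widetilde O\Big(d\sqrt{CT}+(Nd)^pT^{1-p}+Nd\,(N\pi_{\min}\Delta^2)^{-1/(1-p)}\Big).$$

Here $\Delta$ is the cluster gap and $\pi_{\min}$ is the smallest arrival probability. Every user still explores a whole basis, and the guarantee degenerates as $\Delta\to0$.

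The definition of an observable cluster does not mention features, so it makes sense in every bandit problem. This suggests a general question: *does hidden cluster structure always make learning polynomially cheaper, and by how much?* We answer it for fixed action sets, IID arrivals, and independent sub-Gaussian noise.

- **A universal reduction.** Given $C$ and a single-user algorithm with a regular regret bound (Assumption 2), `CHORUS` pays for only $N^{1-\gamma}$ independent learners, where $\gamma=\Omega(1/\log C)$. It also pays a term $\sqrt{NT}$ that is free of the reward class. Both terms carry a factor polynomial in $C\log(2NT)$ (Theorem 2).
- **A matching limit.** On suitable generalized linear classes, no algorithm has $\gamma$ larger than $O(1/\log C)$. The speedup that unlabeled users can guarantee is therefore $N^{\Theta(1/\log C)}$ (Theorem 3 and Corollary 1).
- **A separation between reward classes.** For symmetric convex classes, `CHORUS` has an exponent $\gamma>0$ that does not depend on $C$ (Theorem 2). Linear rewards have this property, and one kink in the link function can destroy it.
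- **A short list from few moments.** Sufficiently accurate moments of degree $O(\log C)$ confine the heavy atoms of a $C$-atomic measure on $[-1,1]^m$ to $(4m/\eta)^{O(\log C)}$ cubes of radius $\eta$ (Lemma 1). This is the source of the sharp order of $\gamma$.

## 2 RELATED WORK

Graph-based methods assume linear rewards, and their bounds depend on a cluster gap (Gentile et al., 2014; Li et al., 2025; Anonymous, 2027). When the gap is fixed and $T\to\infty$, those bounds are smaller than ours. A bound that holds for all gaps cannot in general avoid the term $\sqrt{NT}$ (Lee et al., 2023).

Gap-free bounds are known for particular models. For $K$ unstructured arms, Lee et al. (2023) obtain $\widetilde O(\sqrt{C^3(N+K)T})$, and Lu & Zhang (2026) obtain the optimal $\widetilde O(\sqrt{C(N+K)T})$. For linear rewards and synchronous users, Hu et al. (2021) obtain $\widetilde O(\sqrt{dCNT}+d\sqrt{CT})$. Yang et al. (2022) remove $d$ from the first term under further assumptions. These results can be much sharper than ours in their own settings. For a general finite class $\mathcal F$, SquareCB (Foster & Rakhlin, 2020) gives $O(\sqrt{KT(N\log C+C\log|\mathcal F|)})$, so every user still pays for exploring the action set. We know of no earlier method that reduces this per-user cost for every class.

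We borrow several tools. Frequency buckets, splitting at gaps in sorted means, and shortlists come from Lee et al. (2023). Our early-stopped probes at several accuracy levels resemble those of Lu & Zhang (2026). Moments of short histories are used by Kong et al. (2020), and by Kwon et al. (2022), who also reduce to a few core actions. The bound of Kwon et al. is polynomial in the number of actions and, for long episodes, exponential in $C$.

Listing mixture components by means of nearly vanishing polynomials is due to Diakonikolas & Kane (2020). At degree $\log C$ their cover has exponent $O(\log^2C)$, and our sign-rank argument gives $O(\log C)$. Our lower bound combines moment matching (Wu & Yang, 2020) with the hidden-cap instance of Dong et al. (2021).

## 3 PRELIMINARIES

### 3.1 NOTATION

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. For a distribution $\pi$ on users, $\pi_G$ is $\pi$ conditioned on the set $G$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. To *cut* a set of users at width $w$ means to sort given values and separate the set wherever two consecutive values differ by more than $w$.

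### 3.2 PROBLEM FORMULATION

Let $\mathcal A$ be any action set and let $\mathcal F\subseteq[-1,1]^{\mathcal A}$. User $i\in[N]$ has an unknown mean reward function $f_i\in\mathcal F$, with optimal value $f_i^\star=\sup_af_i(a)$. In round $t$, a user $u_t$ is drawn independently from an unknown distribution $\pi$. The learner sees $u_t$, plays $a_t$, and observes $y_t=f_{u_t}(a_t)+\epsilon_t$. Its regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(f^\star_{u_t}-f_{u_t}(a_t)\big).$$

**Definition 1 (Observable clusters; Anonymous, 2027).** Users $i$ and $j$ belong to the same cluster if $f_i=f_j$. We write $\mathcal I_c$ for cluster $c$ and $f_c$ for its reward function.

The learner knows $N$, $T$, and an upper bound $C\in\{2,\dots,N\}$ on the number of clusters.

**Assumption 1 (Noise).** Given the past and $(u_t,a_t)$, the noise $\epsilon_t$ has a centered 1-sub-Gaussian law that depends only on $(u_t,a_t)$.

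**Assumption 2 (Single-user algorithm).** The learner has an algorithm `BASE` and a function $\mathsf B:(0,\infty)\to(0,\infty)$. For each horizon $t\le T$, each $f\in\mathcal F$, and all noise satisfying Assumption 1, `BASE` has expected regret at most $\mathsf B(t)$ on one user. Moreover, $\mathsf B(1)\ge1$, $\mathsf B(t)/\sqrt t$ is nondecreasing, and $r(t):=\mathsf B(t)/t$ is nonincreasing.

For example, $\mathsf B(t)=\Gamma t^\alpha$ is allowed for $\Gamma\ge1$ and $\alpha\in[1/2,1]$. Logarithms of $T$ can be absorbed into $\Gamma$. For $n,R\ge1$ and $S=Rn$, the monotonicity conditions give

$$n^{-1/2}\le r(n)\le\sqrt R\,r(S),\qquad \mathsf B(n/R)\le \mathsf B(S)/R,\qquad r(n/R)\le R\,r(S).\tag{1}$$

We call $\mathcal F$ *symmetric convex* if it is convex and $\mathcal F=-\mathcal F$.

## 4 ALGORITHM

`CHORUS` runs `BASE` on *virtual users*. A virtual user answers each query with a signed combination of rewards from many real users, so it can answer more queries than any real user can. The weights come from noisy labels, measured on a few *reference actions*. The labels may be too noisy to reveal anyone's cluster, so we try a list of weightings. If the simulations fail, their queries expose either a new reference or an action that splits the users. Each of these can happen only a few times.

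**Phase structure.** Let $\Lambda=\lceil A_0C\log(2NT)\rceil$ for a sufficiently large absolute constant $A_0$. Every user holds a shortlist of actions from the previous phase, or one arbitrary action if none was assigned. An arriving user performs any work that it has been given. Otherwise it plays UCB on its shortlist, with bonus $\sqrt{\Lambda/\text{count}}$. UCB restarts in every phase and uses only its own observations.

**Calibration.** Set $k=1$ if $\mathcal F$ is symmetric convex, and $k=2\lceil\log_2C\rceil+2$ otherwise. Let $\gamma=1/(288k)$. For a bucket $U$ with count parameter $\bar n$ in Algorithm 1, let $n$ be the largest power of two not exceeding $\bar n/\Lambda^8$. Set

$$R=\lfloor|U|^\gamma\rfloor,\qquad S=Rn,\qquad b=R^{48k},\qquad P=b^5,$$
$$\rho=R^{-4},\qquad \tau=R^{-5},\qquad \eta=R^{-10},\qquad \delta=R^{-23k},$$
$$H_0=R^4\mathsf B(S),\qquad H=R^8\mathsf B(S),\qquad e_\ell=\sqrt{\Lambda/\ell},\qquad \bar e=2r(n)+e_n,\qquad \kappa=\frac1{2\Lambda e_n}.$$

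The number $R$ is the intended speedup. Note that $b^6\le|U|$.

---
**Algorithm 1** `CHORUS`

For $L=1,2,4,\dots$, run a phase of $2L$ rounds.

1. Count arrivals in the first $L$ rounds. For each power of two $\bar n\ge\Lambda^8$, the users with counts in $[\bar n,2\bar n)$ form a *bucket*.
2. In the next $L$ rounds, process all nonempty buckets in parallel.
   - (a) Each user runs `BASE` with horizon $\lceil n/R\rceil$. A uniformly random action from that run becomes its *private action*. If $R<\Lambda^5$, skip (b) and (c).
   - (b) Choose a uniformly random *pool* of $P$ users. Each member $i$ runs `BASE` $\Lambda$ times with horizon $n$. Let $\hat v_i$ be the largest of its $\Lambda$ average rewards. Cut the pool at width $2\bar e$ using these values. Each resulting *group* $G$ receives the ceiling $v=\max_{i\in G}\hat v_i+\bar e$.
   - (c) Apply Algorithm 2 to the groups one at a time, including groups created by splits. Skip groups with fewer than $P/(16R)$ users.
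3. A user's next shortlist consists of its private action and the actions returned in its bucket.

A bucket's work is abandoned if a step is undefined or the phase ends.

---

**Probes and alarms.** In a *level-$\ell$ probe* of action $a$, one user plays $a$ up to $\ell$ times. The probe stops early if the running sum of $v-y$ exceeds $H$, and its output is then $v-H/\ell$. Otherwise its output is the average reward.

An *alarm* occurs when two outputs for the same $(a,\ell)$ in one iteration of Algorithm 2 differ by more than $\Lambda e_\ell$. When the current step ends, every member of the group probes $(a,\ell)$, and the group is cut at width $2e_\ell$. The pieces replace the group and inherit its ceiling. This is a *split*.

To *draw* a user from $G$ means to take the next arrival from $G$, so draws are IID with law $\pi_G$. In a step that assigns probes to drawn users, all draws are made first and the probes then run in parallel.

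**Virtual users.** Suppose that each $i\in G$ has a label $z_i\in\mathbb R^m$. A *candidate* is a pair $(\alpha,\lambda)\in\mathbb R^m\times[1,\infty)$. To answer a query $a$, play $a$ on the next $2b$ arrivals from $G$. Arrange them into pairs $(i_l,j_l)$ with rewards $(y_l,y'_l)$, and put

$$\psi_l=\alpha^\top(z_{i_l}-z_{j_l}),\qquad Y=\frac1b\sum_{l=1}^b\Big[\frac{y_l+y_l'}2+\psi_l(y_l-y_l')\Big].\tag{2}$$

The answer is $Y/\lambda$ plus independent $\mathcal N(0,1/2)$ noise. A *run* executes `BASE` with horizon $S$ on these answers. It stops as soon as $\sum_t(v-\bar y_t)>H_0$, where $\bar y_t$ is the plain average of the $2b$ rewards at query $t$.

**Candidate lists.** Step 2 of Algorithm 2 estimates the moments, up to degree $2k$, of a distribution on $[-1,1]^m$. Let $\hat x$ be the estimated mean. Let $\hat K$ be twice the plug-in covariance matrix, and set $\hat V=\hat K+\tau I$.

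- *General classes.* Let $\mathcal X$ consist of the points that have mass at least $R^{-2}$ under some probability measure on $[-1,1]^m$ whose moments are within $\delta$ of the estimates. Take a maximal subset of $\mathcal X$ with pairwise sup-distances greater than $\eta$. Each point $x$ in it gives the candidate $(\hat V^{-1}(x-\hat x),1)$.
- *Symmetric convex classes.* For each power of two $s\in[1,R]$, take $(0,3s)$ and all $(\pm s\,w,3s)$ with $w$ a column of $\hat V^{-1/2}$.

When $m=0$, the vector $\alpha$ is empty and $\psi_l=0$. The following lemma keeps the general list short.

**Lemma 1 (Few possible heavy atoms).** *Let $m\ge1$, $2^{k/2}>C$, and $\eta,\omega\in(0,1]$. Let $\mu$ be a probability measure supported on at most $C$ points of $[-1,1]^m$. Call $x$ plausible if it has mass at least $\omega$ under some probability measure on $[-1,1]^m$ whose moments of degree at most $2k$ differ from those of $\mu$ by less than $\omega(\eta/(12m))^{2k}$. Any set of plausible points with pairwise sup-distances greater than $\eta$ has at most $(4m/\eta)^k$ elements.*

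The proof is in Appendix A.1. All median-of-means estimates below use $\Lambda$ blocks.

---
**Algorithm 2** `Discover`$(G)$

Start with no references. Repeat the following iteration, with current references $q_1,\dots,q_m$, until $G$ is split or an action is returned.

1. **Label.** Each $i\in G$ probes every reference at level $n$, obtaining $o_i\in\mathbb R^m$. Fix a member $i_0$ and set $z_i=\kappa(o_i-o_{i_0})$.
2. **List.** Draw $b$ users. Each makes $2k$ level-$n$ probes of every reference. Center and scale the outputs as in Step 1. Estimate each moment of degree at most $2k$ by the median of means of products of outputs from distinct probes of the same draw. Form the candidates.
3. **Simulate.** Perform $\Lambda$ runs for each candidate.
4. **Search.** For each run and each $\ell\in\{1,2,4,\dots,n\}$, make $bn/\ell$ trials. A trial chooses $t\in[S]$ uniformly. If the run made a $t$-th query $a_t$, two drawn users probe $a_t$ at level $\ell$.
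5. **Test.** For each run, choose $b$ independent uniform indices in $[S]$ and test the corresponding queries, where they exist. To test $a$, draw $b$ pairs of users. Each drawn user makes two level-$n$ probes of each of $a,q_1,\dots,q_m$. This gives two vectors of output differences per pair, which are multiplied by $\kappa$. Let $\hat Q$ be the entrywise median of means of the outer product of the first vector with the second. Call $a$ *novel* if all its outputs in the test are at least $v-H/(2n)$ and
$$\min_{\|w\|\le\tau^{-1/2}}\big\{(1,-w)^\top\hat Q\,(1,-w)+\tau\|w\|^2\big\}\ge2\tau.$$
6. **Update.** If some tested action is novel, choose one, have every member probe it at level $n$, and append it to the references. Otherwise return the tested action with the largest single output in Step 5.

---

## 5 MAIN RESULTS

### 5.1 REGRET ANALYSIS

In a bucket $U$, let $p_c=\pi_U(\mathcal I_c)$, and call cluster $c$ *heavy* if $p_c\ge1/R$. Each user in the bucket has only $\Lambda^{O(1)}n$ rounds in the phase. The returned actions nevertheless inherit the accuracy of `BASE` at horizon $S=Rn$.

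**Theorem 1 (Discovery).** *Suppose that Assumptions 1 and 2 hold. There is an event $\mathcal E$ of probability at least $1-1/T$ on which every bucket finishes its work within its phase and returns at most $C$ actions. For every bucket with $R\ge\Lambda^5$:*

*(i) On $\mathcal E$, each heavy cluster $c$ has a returned action $a$ with*
$$f_c^\star-f_c(a)\le\Lambda^{O(1)}p_c^{-1/2}\big(r(S)+n^{-1/2}\big).$$

*(ii) Given the first half of the phase, the expected regret incurred on $\mathcal E$ by Steps 2(b) and 2(c) is at most $|U|\,\mathsf B(S)/R$.*

**Theorem 2 (Regret of `CHORUS`).** *Suppose that Assumptions 1 and 2 hold. For every arrival distribution and every population with at most $C$ clusters,*

$$\mathrm{Reg}(T)\le\Lambda^{O(1)}\Big(\sqrt{NT}+M\,\mathsf B(T/M)\Big),\qquad M=N^{1-\gamma},\qquad \Lambda=O(C\log(2NT)).$$

*Here $\gamma=1/\big(576(\lceil\log_2C\rceil+1)\big)$ for arbitrary classes, and $\gamma=1/288$ for symmetric convex classes.*

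For $\mathsf B(t)=\Gamma\sqrt t$, the bound is $\Lambda^{O(1)}(\sqrt{NT}+\Gamma\sqrt{N^{1-\gamma}T})$. Once $N\ge\Gamma^{2/\gamma}$, it is $\Lambda^{O(1)}\sqrt{NT}$, and the difficulty of the reward class has disappeared.

The linear class of Anonymous (2027) is symmetric convex. With OFUL (Abbasi-Yadkori et al., 2011) as `BASE`, the regret is dimension-free and gap-free on every fixed action set once $N$ exceeds a fixed power of $d$. The exponent $1/288$ also applies to balls in reproducing kernel Hilbert spaces and to bounded Lipschitz functions. The general exponent applies to any generalized linear, concave, or neural class that satisfies Assumption 2.

### 5.2 LOWER BOUND

**Theorem 3 (Limit of unlabeled collaboration).** *Let $N\ge C\ge16$, $d=\lfloor\log_4C\rfloor$, $T\ge N^3$, and $168d(2N)^{4/(d-1)}\le\Gamma\le N$. There is an increasing piecewise-linear link $\varphi$ with one kink, depending on these parameters, such that the class*
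$$\mathcal F=\{a\mapsto\varphi(a^\top\theta):\theta\in\mathbb S^{d-1}\},\qquad\mathcal A=\mathbb S^{d-1},$$
*satisfies Assumption 2 with $\mathsf B(t)=\Gamma\sqrt t$. Under uniform arrivals and standard Gaussian noise, every algorithm has*
$$\mathrm{Reg}(T)=\Omega\Big(d^{-1}\,\Gamma\sqrt{N^{1-16/(d-1)}\,T}\Big)$$
*on some population with at most $C$ clusters.*

The theorem covers algorithms designed for the class, and the action set is the whole sphere. Thus neither black-box access nor a lack of feature diversity causes the obstruction.

Let $\gamma^\star(C)$ be the supremum of all $\gamma\in[0,1]$ with the following property. There is a constant $A=A(C,\gamma)$ such that, for all $N,T,\Gamma$ and every class satisfying Assumption 2 with $\mathsf B(t)=\Gamma\sqrt t$, some algorithm has worst-case regret at most $A\log^A(2NT)\,(\sqrt{NT}+\Gamma\sqrt{N^{1-\gamma}T})$.

**Corollary 1 (Optimal exponent).** *$\gamma^\star(C)=\Theta(1/\log C)$.*

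In terms of population size, $\Gamma^{O(\log C)}$ users always suffice to remove $\Gamma$ from the regret. For large fixed $C$ and $\Gamma\to\infty$, some classes need $\Gamma^{\Omega(\log C)}$ users.

## 6 CONCLUSION

Under our assumptions, hidden clusters give a polynomial saving in every bandit problem, down to the term $\sqrt{NT}$ and up to factors polynomial in $C\log(2NT)$. The best universal exponent has order $1/\log C$, while symmetric convex classes admit a constant exponent. We have not determined the constants in these exponents or the best polynomial dependence on $C$. We make no claim about the time needed to form the general candidate list. Time-varying action sets and adversarial arrivals are not covered.

## A MISSING PROOFS

### A.1 PROOF OF LEMMA 1

We use two published results.

- *Forster (2002).* A real $J\times J$ matrix with the sign pattern of a Hadamard matrix has rank at least $\sqrt J$.
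- *Sauer (1972).* A family of sign vectors of length $J$ that shatters no $k$ coordinates has at most $(J+1)^{k-1}$ members.

Let $\mathcal Y$ be a set as in the lemma, and put $\theta=\eta/(4m)$. Shift the grid $\eta\mathbb Z$ uniformly at random. Call a point *clear* if all its coordinates are at distance at least $\theta$ from the grid. Each point is clear with probability at least $1-2m\theta/\eta=1/2$. Fix a shift for which at least half of $\mathcal Y$ is clear.

For each coordinate $j$ and grid value $s\in[-1,1]$, consider the test $\operatorname{sign}(x_j-s)$. There are at most $3m/\eta$ tests, and they distinguish all clear points of $\mathcal Y$. If these points shatter no $k$ tests, Sauer's lemma gives $|\mathcal Y|\le2(4m/\eta)^{k-1}\le(4m/\eta)^k$.

Suppose instead that they shatter $(j_1,s_1),\dots,(j_k,s_k)$. Define

$$\Phi(x)=\Big(\prod_{l\in I}(x_{j_l}-s_l)\Big)_{I\subseteq[k]}\in\mathbb R^{2^k}.$$

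Let $\Pi$ project onto the orthogonal complement of the span of $\Phi(\operatorname{supp}\mu)$. The polynomial $q(x)=\|\Pi\Phi(x)\|^2$ is nonnegative, has degree at most $2k$, and integrates to zero under $\mu$. The entries of $\Pi$ lie in $[-1,1]$, so the absolute coefficients of $q$ sum to at most $(\sum_I2^{|I|})^2=9^k$. If $\mu'$ witnesses that $x$ is plausible, then

$$\omega\,q(x)\le\int q\,d\mu'<9^k\omega\Big(\frac{\eta}{12m}\Big)^{2k}=\omega\,\theta^{2k}.$$

For clear $x$, every entry of $\Phi(x)$ has magnitude at least $\theta^k$. Hence $\Phi(x)-\Pi\Phi(x)$ has the same signs as $\Phi(x)$.

Take one clear point for each of the $2^k$ sign patterns. The corresponding vectors $\Phi(x)-\Pi\Phi(x)$ form a matrix of rank at most $C$ with the Walsh–Hadamard sign pattern. Forster's theorem gives $C\ge2^{k/2}$, a contradiction. ∎

### A.2 CONVENTIONS, BUCKETS, AND PROBES

We complete the last phase, which can only increase regret. Every phase has $L\le T$. We first analyze each bucket as though it had no deadline, and check the deadline in Appendix A.6.

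Call a statement *likely* if it fails with probability $e^{-\Omega(\Lambda)}$ given any earlier history on which the previous likely statements hold. We use $(2NT)^{O(1)}$ such statements. This count does not depend on $A_0$, since Algorithm 2 runs only when $\Lambda\le R\le b\le N$. For large $A_0$, their intersection $\mathcal E$ has probability at least $1-1/T$. All deterministic claims and regret counts below refer to the execution up to the first failure. We never condition a noise distribution on $\mathcal E$.

By Chernoff bounds, it is likely that $\pi_iL\in[\bar n/2,4\bar n]$ for $i\in U$, and that $\pi_iL\le4\Lambda^8$ for users in no bucket. Thus

$$n|U|\le T,\qquad L\pi(U)\le8\Lambda^8n|U|.\tag{3}$$

Until Appendix A.7, fix a bucket with $R\ge\Lambda^5$. Its arrival probabilities differ by factors of at most 8. It is therefore likely that each heavy cluster has at least $p_cP/16$ members in the pool. A group containing these members is not skipped. Write $\nu_c=\pi_G(\mathcal I_c)$. For a processed group $G$ that contains them,

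$$\nu_c\ge\frac{p_c}{128}\ge\frac1{128R},\qquad \Lambda^2\nu_c^{-1/2}\le R.\tag{4}$$

Every processed group also has $\max_i\pi_G(i)\le R^2/P$.

Sample all $\ell$ noise variables of a level-$\ell$ probe in advance. It is likely that all their partial sums are at most $\ell e_\ell$ in absolute value. Define the deficits $g_i(a)=v-f_i(a)$ and $g(a)=\mathbb E_{i\sim\pi_G}g_i(a)$.

**Lemma 2 (Ceilings, probes, and splits).**

*(a) Each member of a group satisfies $0\le v-f_i^\star\le R\,r(S)$.*

*(b) The output of a probe is within $e_\ell$ of $\max\{f_i(a),v-H/\ell\}$. An early stop implies $f_i(a)<v-H/\ell+e_\ell$. The regret of a probe is at most $2H$.*

*(c) No cut separates two users of one cluster, and every split produces at least two pieces. Hence fewer than $2C$ groups are ever formed.*

*Proof.* (a) In Step 2(b), it is likely that the average noise in every execution of `BASE` is at most $e_n$ in absolute value. By Markov's inequality, it is also likely that one of each user's executions has regret at most $2\mathsf B(n)$. Hence $|\hat v_i-f_i^\star|\le\bar e$, and the initial cut preserves clusters. The values in a group lie in at most $C$ intervals of length $2\bar e$ and have no gap above $2\bar e$. Their range is thus at most $4C\bar e$. By (1), $0\le v-f_i^\star\le(4C+2)\bar e\le R\,r(S)$.

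(b) Without an early stop, the output is within $e_\ell$ of $f_i(a)$ and is at least $v-H/\ell$. An early stop implies $\ell g_i(a)+\ell e_\ell>H$, because $g_i\ge0$. These two facts give the first two claims. The regret before the last play is at most $H+\ell e_\ell$, and the last play costs at most 2.

(c) By (b), outputs within a cluster differ by at most $2e_\ell$. After an alarm, the at most $C$ values $\max\{f_i(a),v-H/\ell\}$ have range greater than $(\Lambda-2)e_\ell$. Two consecutive values then differ by more than $4e_\ell$, so the new outputs have a gap greater than $2e_\ell$. ∎

We will also use

$$\Lambda e_n\le R\,r(S),\qquad H/n=R^9r(S),\qquad S/\kappa^2=4\Lambda^3R.\tag{5}$$

### A.3 A SUITABLE CANDIDATE EXISTS

Fix an iteration in a group $G$. We assume that $m<\Lambda$ and that each reference $q$ satisfies

$$|f_i(q)-f_j(q)|\le(\Lambda+2)e_n,\qquad f_i(q)>v-H/n+e_n\qquad(i,j\in G).\tag{6}$$

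These conditions hold initially, and Lemma 5 shows that they persist. In particular, probes of references never stop early.

Work in $L^2(\pi_G\otimes\pi_G)$, and define

$$D_a(i,j)=\kappa\big(f_i(a)-f_j(a)\big),\qquad Xw=\sum_{l=1}^mw_lD_{q_l},\qquad K=X^*X.$$

The functions $D_a$ span a space of dimension at most $C$, and $|D_{q_l}|\le1$. The ridge residual

$$\sigma(D)^2=\min_w\big\{\|D-Xw\|^2+\tau\|w\|^2\big\}=\big\langle D,\tau(XX^*+\tau I)^{-1}D\big\rangle$$

defines a norm $\sigma$. Since $\|X\|^2\le m$,

$$\sigma(D)\le\|D\|\le R^3\sigma(D).\tag{7}$$

Let $\bar f=\mathbb E_{i\sim\pi_G}f_i$. For $h\in L^2(\pi_G\otimes\pi_G)$, put

$$F_h(a)=\bar f(a)+\langle h,D_a\rangle/\kappa.$$

The function $h_c(i,j)=\mathbf 1\{i\in\mathcal I_c\}/\nu_c$ has norm $\nu_c^{-1/2}$ and satisfies $F_{h_c}=f_c$.

Let $x_i=\kappa\big((f_i(q_l))_{l\le m}-o_{i_0}\big)\in[-1,1]^m$. Write $x_c$ for its value on cluster $c$, $\mu$ for its law under $\pi_G$, and $\bar x$ for its mean. Then $K=2\operatorname{Cov}(\mu)$ and $X^*h_c=x_c-\bar x$.

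The products in Step 2 are IID and unbiased for the moments of $\mu$. Their second moments are at most $4^k$. It is therefore likely that each median of means has error $O(\sqrt{4^k\Lambda/b})\le\delta$. Consequently,

$$\|\hat K-K\|\le8m\delta\le R^{-22},\qquad K+\tfrac\tau2I\preceq\hat V\preceq2(K+\tau I).\tag{8}$$

**Lemma 3 (Surrogates).** *There are at most $R^{11k}$ candidates, and each has $\|\alpha\|_1\le R^6$. For every heavy cluster $c$ in $G$, there are a candidate $(\alpha,\lambda)$ and a function $h$ such that:*

*(a) $F_h/\lambda\in\mathcal F$ and $\sup F_h\ge f_c^\star$;*

*(b) $\max\{\lambda,\|h\|\}\le\Lambda^2\nu_c^{-1/2}\le R$;*

*(c) $|\langle h-X\alpha,D\rangle|\le2R\,\sigma(D)$ for every $D$.*

*Proof.* The bound on $\|\alpha\|_1$ follows from $\|\hat V^{-1}\|\le2R^5$ and $m<\Lambda$. Put $\alpha_c=(K+\tau I)^{-1}(x_c-\bar x)$ and

$$h_c^\perp=h_c-X\alpha_c=\tau(XX^*+\tau I)^{-1}h_c.$$

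The operator on the right has spectrum in $(0,1]$. Hence

$$\|h_c^\perp\|\le\nu_c^{-1/2},\qquad|\langle h_c^\perp,D\rangle|\le\nu_c^{-1/2}\sigma(D).\tag{9}$$

*General classes.* For $m=0$ there is one candidate. For $m\ge1$, we have $2\delta<R^{-2}(\eta/(12m))^{2k}$ because $k\ge4$. Lemma 1 with $\omega=R^{-2}$ then bounds the list by $(4m/\eta)^k\le R^{11k}$.

By (4), $\mu$ witnesses that $x_c\in\mathcal X$. Some listed point is therefore within $\eta$ of $x_c$. By (8), its candidate satisfies

$$\|\alpha-\alpha_c\|\le2R^5\sqrt m(\eta+\delta)+2R^{10}\cdot R^{-22}\cdot2\sqrt m\le R^{-4}.$$

Take $h=h_c$. Parts (a) and (b) are immediate, and (c) follows from (7) and (9).

*Symmetric convex classes.* There are at most $(2m+1)R$ candidates. Let $s$ be the power of two in $[\Lambda\nu_c^{-1/2},2\Lambda\nu_c^{-1/2})$, and let $w_1,\dots,w_m$ be the columns of $\hat V^{-1/2}$. Write $\alpha_c=\sum_l\theta_lw_l$. By (8),

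$$\|\theta\|^2\le2\alpha_c^\top(K+\tau I)\alpha_c\le2\|h_c\|^2,\qquad\|Xw_l\|\le1.$$

Thus $\|\theta\|_1\le s/2$. It follows that $h_c=h_c^\perp+\sum_l\theta_lXw_l$ is a convex combination of $2h_c^\perp$, $0$, and the functions $\pm sXw_l$. Since $F_h$ is affine in $h$, one of these functions $h$ has $\sup F_h\ge f_c^\star$.

This $h$ has norm at most $s$. Hence $F_h$ is a linear combination of members of $\mathcal F$ with total absolute weight at most $1+2s\le3s$, and $F_h/(3s)\in\mathcal F$. If $h=\pm sXw_l$, the candidate $(\pm sw_l,3s)$ has $h-X\alpha=0$. Otherwise take $(0,3s)$ and use (9). ∎

### A.4 THE SIMULATION SUCCEEDS OR EXPOSES A RESIDUAL

For a run with queries $a_t$, write $\sigma_t=\sigma(D_{a_t})$. Sums over $t$ range over the queries that the run makes.

**Lemma 4 (Simulation).** *The following statements are likely.*

*(a) Every run satisfies $\sum_tg(a_t)\le2H_0$.*

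*(b) For each heavy cluster in $G$, take $(\alpha,\lambda)$ and $h$ from Lemma 3. Some run of this candidate either has $\sum_t\sigma_t^2>S\rho$, or makes all $S$ queries and satisfies*
$$\sum_{t}\big(\sup F_h-F_h(a_t)\big)\le8\lambda\mathsf B(S).\tag{10}$$

*Proof.* (a) The variables $\bar y_t-\bar f(a_t)$ are conditionally centered and 1-sub-Gaussian. It is likely that all their partial sums are at most $\sqrt{\Lambda S}$ in absolute value. The stopping rule and Lemma 2(a) then give $\sum_tg(a_t)\le H_0+\sqrt{\Lambda S}+2+R\,r(S)\le2H_0$.

(b) *Label noise.* Write $z_i=x_i+\xi_i$. The variables $\xi_i$ are independent scaled noise averages. Since $\max_i\pi_G(i)\le R^2/P$, it is likely that every cluster $c'$ satisfies

$$\Big\|\sum_{i\in G\cap\mathcal I_{c'}}\pi_G(i)\xi_i\Big\|_\infty\le R\sqrt{\Lambda\nu_{c'}/P}.$$

Fix such labels. For every action $a$, Cauchy–Schwarz and (7) give

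$$\begin{aligned}\big|\mathbb E_{i,j}[\alpha^\top(\xi_i-\xi_j)D_a(i,j)]\big|&=2\kappa\,\big|\mathbb E_i[\alpha^\top\xi_i\,(f_i(a)-\bar f(a))]\big|\\&\le2R^7\sqrt{\Lambda C/P}\,\|D_a\|\le\sigma(D_a).\end{aligned}\tag{11}$$

*One query.* Write (2) as $Y=F_h(a)+\beta+\zeta$, where $\zeta$ collects the reward noise and $\beta$ depends only on $a$ and the draws. We have $|\psi_l|\le2R^6$. Given the draws, $\zeta$ is therefore centered and sub-Gaussian with variance proxy at most $9R^{12}/b\le1/2$.

Lemma 3(c) and (11) give $|\mathbb E\beta|\le(2R+1)\sigma(D_a)/\kappa$. Independence of the pairs gives

$$\operatorname{Var}\beta\le\frac{9R^{12}\|D_a\|^2}{b\kappa^2}\le\frac{\sigma(D_a)^2}{\kappa^2}.$$

Hence $\mathbb E\beta^2\le5R^2\sigma(D_a)^2/\kappa^2$.

*Change of measure.* Ignore the stopping rule for now. Let $t^\star$ be the first query at which the cumulative sum of $\sigma_t^2$ exceeds $S\rho$, or $S$ if there is none. In the *ideal* process, every $\beta$ is replaced by zero. In the *hybrid* process, $\beta$ is replaced by zero from query $t^\star$ onward. The hybrid process agrees with the actual one on $a_1,\dots,a_{t^\star}$.

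The ideal process is a single-user problem with mean $F_h/\lambda\in\mathcal F$ and noise satisfying Assumption 1. By Markov's inequality, it satisfies (10) with probability at least $7/8$.

Given the draws and the reward noise, the answers in the two processes are Gaussians of variance $1/2$ whose means differ by $\beta/\lambda$ or by zero. The chain rule gives

$$\mathrm{KL}(\text{hybrid}\,\|\,\text{ideal})\le5R^2S\rho/\kappa^2=20\Lambda^3/R\le1/50.$$

By Pinsker's inequality, the actual process satisfies (10), restricted to $t\le t^\star$, with probability at least $7/8-1/10$.

*The stopping rule.* By Lemma 3(a),

$$g(a)\le(v-f_c^\star)+\big(\sup F_h-F_h(a)\big)+\|h\|\,\|D_a\|/\kappa.$$

On the event just described, (5), (7), and Cauchy–Schwarz give

$$\sum_{t<t^\star}g(a_t)\le9R\,\mathsf B(S)+R^4S\sqrt\rho/\kappa\le2R^3\mathsf B(S).$$

Together with the concentration bound in (a), this shows that the run reaches query $t^\star$. Each run thus satisfies the stated alternative with probability at least $1/2$. All $\Lambda$ runs fail with probability at most $2^{-\Lambda}$. ∎

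### A.5 RESIDUALS LEAD TO PROGRESS

Let $\tilde D_a=D_a\mathbf 1\{|D_a|\le1\}$ and $\chi_t=\|D_{a_t}-\tilde D_{a_t}\|$. Call a test of $a$ *admissible* if it raises no alarm and all its outputs at $a$ are at least $v-H/(2n)$.

**Lemma 5 (Tests and references).** *It is likely that, in every admissible test, the minimum in Step 5 is within $\tau$ of $\sigma(\tilde D_a)^2$. Every appended reference satisfies (6), and $m$ never reaches $\Lambda$.*

*Proof.* Consider an ideal test that uses the same draws and noise, never stops a probe, and replaces $D_a$ by $\tilde D_a$. Its products are IID, have second moments at most 4, and are unbiased for the Gram matrix of $\tilde D_a,D_{q_1},\dots,D_{q_m}$. It is likely that its estimates have error at most $\delta$.

In an admissible test, no probe stops early, and every drawn pair has $|D_a|\le\kappa(\Lambda+2)e_n\le1$. The actual and ideal tests therefore coincide. The objective in Step 5 is then accurate to $\delta(1+\sqrt{m/\tau})^2\le\tau$. The true minimizer is feasible, since it has $\tau\|w\|^2\le\|\tilde D_a\|^2\le1$.

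If $a$ is appended without an alarm, all members' outputs are within $\Lambda e_n$ of one another and of the test outputs. Lemma 2(b) and (5) give (6). In particular $D_a=\tilde D_a$, so $\sigma(D_a)^2\ge\tau$.

Appending $a$ multiplies $\det(I+K/\tau)$ by $1+\sigma(D_a)^2/\tau\ge2$. Since $K$ has rank at most $C$ and norm at most $m$, we get $2^m\le(1+m/\tau)^C$. At $m=\Lambda$ this would imply $2^\Lambda\le N^{6C}$, which is false for large $A_0$. ∎

**Lemma 6 (Progress).** *The following statements are likely for each run.*

*(a) If the iteration raises no alarm, then $\sum_t\chi_t^2\le S\rho/16$.*

*(b) If the iteration raises no alarm and finds no novel action, then $\sum_t\sigma_t^2\le S\rho$.*

*Proof.* (a) Suppose that $\sum_t\chi_t^2>S\rho/16$. Consider a triple $(t,i,j)$ with $D:=|D_{a_t}(i,j)|>1$. Since $D^2\le4\kappa^2\le n$, it has a unique dyadic level $\ell\le n$ with $n/\ell<D^2\le2n/\ell$. Call the triple *cheap* if both $g_i(a_t)$ and $g_j(a_t)$ are at most $H/\ell$.

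A triple that is not cheap has $D^2\le2n(g_i(a_t)+g_j(a_t))/H$. By Lemma 4(a), such triples contribute at most $8nH_0/H\le S\rho/32$ to $\sum_t\chi_t^2$.

There are at most $\Lambda$ levels. At some level $\ell$, a trial therefore selects a cheap triple of that level with probability at least $\rho\ell/(64\Lambda n)$. It is likely that one of the $bn/\ell$ trials does so. Its two means are at least $v-H/\ell$ and differ by more than $2\Lambda e_\ell$. By Lemma 2(b), it raises an alarm.

(b) Suppose that $\sum_t\sigma_t^2>S\rho$ and that the bound in (a) holds. Call $t$ *useful* if

$$\sigma_t^2\ge\frac\rho4+4\chi_t^2+\frac{S\rho}{8H_0}\,g(a_t).$$

The right-hand sides sum to at most $3S\rho/4$. Useful indices thus contribute at least $S\rho/4$ to $\sum_t\sigma_t^2$.

A useful index has $\sigma_t^2\le1+\chi_t^2\le1+\sigma_t^2/4$, so $\sigma_t^2\le4/3$. There are therefore at least $3S\rho/16$ useful indices, and it is likely that one is tested. For this index,

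$$g(a_t)\le\frac{32H_0}{3S\rho}\le\frac H{8n},\qquad\sigma(\tilde D_{a_t})^2\ge(\sigma_t-\chi_t)^2\ge\frac\rho{16}\ge3\tau.$$

Users with $g_i(a_t)\le H/(4n)$ have mass at least $1/2$, so it is likely that the test draws one. In the absence of an alarm, all outputs at $a_t$ are then at least $v-H/(4n)-(\Lambda+1)e_n\ge v-H/(2n)$. The test is admissible, and Lemma 5 shows that $a_t$ is novel. ∎

### A.6 PROOF OF THEOREM 1

By Lemmas 2(c) and 5, the bucket performs at most $2C\Lambda\le\Lambda^2$ iterations and returns at most $C$ actions.

**Quality.** Fix a heavy cluster $c$, and consider the iteration in which its final group returns an action $\hat a$. By Lemmas 4 and 6, some complete run satisfies (10) and $\sum_t\chi_t^2\le S\rho/16$. At least $S/4$ of its queries $a$ satisfy both

$$F_h(a)\ge f_c^\star-16\lambda r(S)\qquad\text{and}\qquad\|D_a\|\le2.$$

It is likely that one of them is tested. Since $|F_h(a)-f_c(a)|\le2\|h-h_c\|/\kappa$, this action has

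$$f_c^\star-f_c(a)\le\Lambda^2\nu_c^{-1/2}\big(16r(S)+8\Lambda e_n\big).$$

By (4), it is also likely that every test draws a member of $c$. The largest output in Step 5 among tested actions is then at least $f_c(a)-e_n$. As there is no alarm, every output at $\hat a$ in that step is within $\Lambda e_n$ of it. Lemma 2(b) gives

$$\max\{f_c(\hat a),\,v-H/n\}\ge f_c^\star-\varepsilon_c,\qquad\varepsilon_c:=16\Lambda^2\nu_c^{-1/2}\big(r(S)+\Lambda e_n\big).$$

By (4), (5), and Lemma 2(a), $f_c^\star-\varepsilon_c\ge v-2R^3r(S)>v-H/n$. Hence $f_c(\hat a)\ge f_c^\star-\varepsilon_c$. Since $\nu_c\ge p_c/128$, this proves (i).

**Cost.** An iteration has at most $\Lambda R^{11k}\le b$ runs. Its regret has three parts.

- A query $a_t$ has conditional expected regret at most $2b\,g(a_t)$. By Lemma 4(a), the runs cost at most $4b^2H_0$.
- Given its run, a level-$\ell$ search trial has expected regret at most $4\ell H_0/S$. The search costs at most $4\Lambda b^2H_0$.
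- There are at most $b^4+(\Lambda+1)P\le2\Lambda P$ other probes, each costing at most $2H$.

Step 2(b) of Algorithm 1 costs at most $\Lambda P\,\mathsf B(n)$. The total over all iterations is at most

$$6\Lambda^3PH\le b^6\mathsf B(S)/R\le|U|\,\mathsf B(S)/R.$$

This proves (ii).

**Duration.** Divide the second half of the phase into *sweeps* of $\lceil\Lambda L/\bar n\rceil$ rounds. There are at least $\lfloor\bar n/(2\Lambda)\rfloor\ge\Lambda^6n$ sweeps. It is likely that every user of the bucket arrives in every sweep.

The draws and runs in any step need at most $b^4n\le|G|n$ arrivals from $G$, which take at most $n+1$ sweeps. In each of Steps 2, 4, and 5, a draw assigns at most $\Lambda^2n$ plays, and the whole step assigns at most $b^4n$. Each user's expected load is at most $b^4nR^2/P\le n$. By a Chernoff bound, it is likely that every load is at most $\Lambda^3n$.

Labeling, updating, and splitting need at most $(\Lambda+2)n$ plays per user. An iteration therefore takes at most $4\Lambda^3n$ sweeps. Including Steps 2(a) and 2(b) of Algorithm 1, the bucket finishes within $\Lambda^6n$ sweeps. A bucket with $R<\Lambda^5$ needs only $n$ sweeps. ∎

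### A.7 PROOF OF THEOREM 2

The complement of $\mathcal E$ contributes $O(1)$ to the regret. There are at most $\Lambda$ phases and at most $\Lambda$ buckets per phase. It therefore suffices to bound each of the following contributions once.

**Learning on shortlists.** We include the validity of all UCB confidence intervals among the likely statements. A shortlist has at most $C+1$ actions. Over $t$ rounds, UCB loses $O(\sqrt{C\Lambda t})$ against the best of them. By Cauchy–Schwarz, the sum over users in one phase is $O(\sqrt{C\Lambda NT})$.

**Assigned work.** By (1), Step 2(a) costs each user at most $2+2\mathsf B(S)/R$. By Theorem 1(ii), all the work in a bucket costs $O\big(|U|(1+\mathsf B(S)/R)\big)$.

**Quality of shortlists.** Shortlists built in a phase of length $2L$ are used for $4L$ rounds. Users in no bucket contribute at most $8\min\{T,4\Lambda^8N\}\le\Lambda^{O(1)}\sqrt{NT}$.

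Within a bucket, a private action has expected gap at most $r(\lceil n/R\rceil)\le R\,r(S)$. If $R<\Lambda^5$, this is at most $\Lambda^5r(S)$. Otherwise, the clusters that are not heavy have total mass at most $C/R$, so they add at most $C\,r(S)$ to the $\pi_U$-average gap. For the heavy clusters, use Theorem 1(i) and $\sum_c\sqrt{p_c}\le\sqrt C$.

In both cases the expected average gap is $\Lambda^{O(1)}(r(S)+n^{-1/2})$. By (3), the bucket contributes at most

$$\Lambda^{O(1)}|U|\big(\mathsf B(S)/R+\sqrt n\big).$$

**Summation.** By (3), $|U|\sqrt n\le\sqrt{NT}$. Put $y=|U|/R$, so that $y\le2M$ and $S\le T/y$. Both $\mathsf B$ and $y\mapsto y\,\mathsf B(T/y)=T\,r(T/y)$ are nondecreasing. Hence

$$|U|\,\mathsf B(S)/R\le y\,\mathsf B(T/y)\le2M\,\mathsf B(T/M).$$

Adding the contributions proves the theorem. ∎

### A.8 PROOFS OF THEOREM 3 AND COROLLARY 1

The notation in this section is local. Put

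$$n=\frac TN,\qquad\varepsilon=\frac{(2N)^{-4/(d-1)}}{12},\qquad\sigma=\frac\varepsilon{\sqrt{2n}},\qquad\Delta=\frac{\Gamma\varepsilon\sigma}{14d},$$
$$\varphi(z)=\sigma z+\frac\Delta{\varepsilon^2}\,(z-1+\varepsilon^2)_+.$$

The hypotheses give $\sigma\le\Delta\le1/2$, so all mean rewards lie in $[-1,1]$.

**One user.** Given a horizon $t$, let $s=\lceil d\sqrt t/(\sigma\varepsilon)\rceil$. Play $\min\{s,t\}$ uniform actions. If rounds remain, form $\hat w=s^{-1}\sum_{l\le s}y_la_l$ and play $\hat\theta=\hat w/\|\hat w\|$, chosen arbitrarily if $\hat w=0$.

By symmetry, $\mathbb E\hat w=\lambda\theta$ for some $\lambda\ge\sigma/d$. Also $\mathbb E\|\hat w-\lambda\theta\|^2\le2/s$. Since $\|\hat\theta-\theta\|\le2\|\hat w-\lambda\theta\|/\lambda$, we get $\mathbb E[1-\hat\theta^\top\theta]\le4d^2/(\sigma^2s)$. On $[-1,1]$, the link has range at most $3\Delta$ and slope at most $2\Delta/\varepsilon^2$. The regret is thus at most

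$$3\Delta s+\frac{8\Delta d^2t}{\varepsilon^2\sigma^2s}\le\frac{14\Delta d}{\sigma\varepsilon}\sqrt t=\Gamma\sqrt t.$$

**A hard population.** Let $\nu_0$ be the uniform law on the sphere. By Carathéodory's theorem, some probability measure $\nu$ on the sphere has at most $\binom{2d}d\le4^d\le C$ atoms and matches all moments of $\nu_0$ up to degree $d$. Choose a uniform rotation $Q$, and draw the users' parameters independently from the rotated measure $Q\nu$.

With probability at least $1-Ne^{-n/3}\ge1/2$, every user arrives $n_i\le2n$ times. Fix such an arrival sequence. We compare three laws of the observed history:

- $\mathbb P_Q$, with link $\varphi$ and parameters from $Q\nu$;
- $\mathbb P'_Q$, with link $z\mapsto\sigma z$ and parameters from $Q\nu$;
- $\mathbb P_0$, with link $z\mapsto\sigma z$ and parameters from $\nu_0$.

**The linear part hides the rotation.** Under the linear link, the rewards of user $i$ can be generated as inner products of the chosen actions with $n_i$ independent $\mathcal N(\sigma\theta_i,I_d)$ vectors. By sufficiency, these vectors can be generated from one $\mathcal N(\varepsilon_i\theta_i,I_d)$ vector, where $\varepsilon_i=\sigma\sqrt{n_i}\le\varepsilon$.

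Let $p$ and $p_0$ be the densities of this vector under $Q\nu$ and $\nu_0$. Let $\phi$ be the standard Gaussian density, and let $\mu=Q\nu-\nu_0$. Moment matching gives

$$\Big(\int|p-p_0|\Big)^2\le\int\frac{(p-p_0)^2}\phi=\iint e^{\varepsilon_i^2\theta^\top\theta'}\,d\mu(\theta)\,d\mu(\theta')\le4\sum_{j>d}\frac{\varepsilon^{2j}}{j!}\le4\varepsilon^{2d+2}.$$

By independence across users and data processing, $\mathrm{TV}(\mathbb P'_Q,\mathbb P_0)\le N\varepsilon^{d+1}$.

**The caps are rarely found.** The cap $\{a:a^\top\theta>1-\varepsilon^2\}$ has Euclidean radius $r_0=\sqrt2\varepsilon$. Its dilates by factors in $[1-r_0,1]$ lie in a ball of radius $2r_0$. Comparing volumes shows that its $\nu_0$-measure is at most $(2r_0)^d/r_0\le2(3\varepsilon)^{d-1}$.

Let $W_Q$ be the union of the caps around the atoms of $Q\nu$. Since $\mathbb P_0$ does not depend on $Q$, every round satisfies

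$$\mathbb E_Q\,\mathbb P'_Q(a_t\in W_Q)\le2\cdot4^d(3\varepsilon)^{d-1}+N\varepsilon^{d+1}\le(8+N)(12\varepsilon)^{d-1}\le N^{-3}.$$

The two links give the same means outside $W_Q$ and differ by at most $\Delta$ inside it. Conditioning on the parameters and applying the chain rule gives

$$\mathbb E_Q\,\mathrm{KL}(\mathbb P'_Q\,\|\,\mathbb P_Q)\le\frac{T\Delta^2}{2N^3}\le\frac1{784},$$

where we used $T\Delta^2\le N\Gamma^2/392$ and $\Gamma\le N$. By Pinsker's inequality, $\mathbb E_Q\,\mathbb P_Q(a_t\in W_Q)\le1/2$.

Every action outside $W_Q$ has gap at least $\Delta$ for every user. Averaging over arrivals, the regret is at least

$$\frac{\Delta T}4=\frac{\Gamma\varepsilon^2\sqrt{NT}}{56\sqrt2\,d}=\Omega\Big(d^{-1}\,\Gamma N^{-8/(d-1)}\sqrt{NT}\Big).$$

Some population in the support of the prior has at least this regret. This proves Theorem 3. ∎

*Proof of Corollary 1.* Theorem 2 gives $\gamma^\star(C)=\Omega(1/\log C)$. For the upper bound, fix $C$ with $d\ge17$, and apply Theorem 3 with $\Gamma=N$, $T=N^3$, and $N\to\infty$. Comparing powers of $N$ gives $\gamma^\star(C)\le16/(d-1)$. Smaller values of $C$ are covered by $\gamma^\star(C)\le1$.

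For the statement about population size, take $\Gamma=N^{16/(d-1)}$ instead. For large $N$, Theorem 3 shows that $N=\Gamma^{(d-1)/16}$ users can still incur regret $\Omega(d^{-1}\sqrt{\Gamma NT})$. ∎
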